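# A sharp step size threshold for Nesterov acceleration of the inertial Douglas–Rachford method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Douglas–Rachford method, without safeguard or restart, for minimizing $f+g$ on a Hilbert space. Here $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and a minimizer exists. For each relaxation parameter $\lambda\in(0,4/3)$ there is a threshold $\ell^*(\lambda)>0$ for the step size $\gamma$. If $\gamma L<\ell^*(\lambda)$, Nesterov's inertial parameters give the rate $O(1/n^2)$ and weak convergence on every such problem. If $\gamma L>\ell^*(\lambda)$, there is a finite-dimensional problem on which the iterates do not converge and the objective values do not tend to the minimum. The threshold is characterized by semidefinite feasibility problems. It satisfies $\lambda/2<\ell^*(\lambda)<\lambda$ for $\lambda\le1$, and the factor $1/2$ is best possible. The case $\gamma L=\ell^*(\lambda)$ is not decided.

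**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** inertial Krasnoselskii–Mann iteration; Douglas–Rachford splitting; Nesterov acceleration; convex minimization

## 1. Introduction

Throughout, $H$ is a real Hilbert space and we consider the problem

$$\min_{x\in H}F(x):=f(x)+g(x).\tag{1.1}$$

The function $f$ is convex and $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz with $L>0$. The function $g$ is proper, convex and lower semicontinuous, and $F$ has a minimizer. For $\gamma>0$, the mapping $T=(2\operatorname{prox}_{\gamma g}-I)(2\operatorname{prox}_{\gamma f}-I)$ is nonexpansive. Its fixed points are the points $y^*=x^*+\gamma\nabla f(x^*)$, where $x^*$ solves (1.1). The Krasnoselskii–Mann iteration for $T$ is the Douglas–Rachford method [2, 3]. In its standard form with $\gamma L\le1$, its worst-case objective error has exact order $1/n$ [4].

Maingé [5] studied the inertial iteration

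$$w_n=y_n+\alpha_n(y_n-y_{n-1}),\qquad y_{n+1}=\left(1-\tfrac\lambda2\right)w_n+\tfrac\lambda2Tw_n\tag{1.2}$$

under a summability condition on the inertial terms. Boţ, Csetnek and Hendrich [6] replaced that condition by an upper bound on $\alpha_n$ coupled with the relaxation.

Padcharoen, Kumam, Chaipunya and Shehu [1] allowed any bound $\alpha<1$ on $\alpha_n$, together with errors and more general weights. They imposed the safeguard $\alpha_n\|y_n-y_{n-1}\|\le\epsilon_n$ with $\sum\epsilon_n<\infty$. In their image recovery experiments, the inertial Douglas–Rachford method improved as $\alpha$ approached $1$. They left its rate, and the comparison with forward-backward splitting and Nesterov acceleration, for future work.

For problem (1.1), iteration (1.2) reads

$$\begin{cases}w_n=y_n+\alpha_n(y_n-y_{n-1}),\\ x_n=\operatorname{prox}_{\gamma f}(w_n),\qquad z_n=\operatorname{prox}_{\gamma g}(2x_n-w_n),\\ y_{n+1}=w_n+\lambda(z_n-x_n),\end{cases}\tag{1.3}$$

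with $y_0=y_1$ and $\alpha_n\in[0,1]$. We call $\{\alpha_n\}$ a *Nesterov sequence* (see [7, 8]) if, for $n\ge2$,

$$\alpha_n=\frac{t_{n-1}-1}{t_n},\qquad 1\le t_{n-1}\le t_n,\qquad t_n^2-t_n\le t_{n-1}^2,\qquad \inf_n\frac{t_n}{n}>0.\tag{1.4}$$

This covers the FISTA parameters and $\alpha_n=(n-1)/(n+a-1)$ with $a\ge3$. It implies $t_n-t_{n-1}\le1$ and $1-\alpha_n\le2/t_n$.

Inertia can harm the Douglas–Rachford method [9]. The accelerated schemes for general monotone operators in [10, 11] add a further correction term and so differ from (1.3).

For (1.3) itself, Patrinos, Stella and Bemporad [12] proved the rate $O(1/n^2)$ in 2014 when $f$ is quadratic, $\gamma L<1$ and $\lambda=(1-\gamma L)/(1+\gamma L)$. Their proof uses the convexity of an envelope function, which they establish in the quadratic case. On numerical evidence, Abbaszadehpeivasti and Zamani [13, Conjecture 4] conjectured an $O(1/n^2)$ bound for every smooth convex $f$ whenever $\gamma L\le1$ and $\lambda\le1$.

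We show that, for $\lambda\in(0,4/3)$, a single threshold $\ell^*(\lambda)$ governs the behavior of (1.3) with a Nesterov sequence. For $\gamma L$ below it, the unmodified method is accelerated on every problem (1.1). For $\gamma L$ above it, the method can fail to converge. Thus no intermediate worst-case rate occurs on either side. The same threshold decides whether the safeguard of [1] can be dropped for constant inertia close to $1$. For the standard choice $\lambda=1$, the step $\gamma=1/(2L)$ lies below the threshold and the step $\gamma=1/L$ lies above it.

Several of our tools come from earlier work. We use O'Shea–Zames–Falb multipliers [14], which were applied to optimization methods in [15], together with convex interpolation [16] and a homotopy argument in the spirit of [17]. Duality between multipliers and counterexamples is developed for Lur'e systems in [18, 19]. Cycles and related spectral arguments for strongly convex problems appear in [20, 21, 22]. The last step in our proof of weak convergence adapts [23, 24].

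The present setting brings three further difficulties. The linear part of the limiting iteration has a double pole on the unit circle. The rate has to be obtained from a damping that tends to zero. Finally, a counterexample has to start from $y_0=y_1$ and follow the prescribed parameters.

## 2. Preliminaries

**Lemma 2.1** (see [3, 16]).

(a) If $f$ is convex and $\ell$-smooth, then
$$\tfrac1{2\ell}\|\nabla f(x')-\nabla f(x)\|^2\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\tfrac\ell2\|x'-x\|^2.$$

(b) If $\varphi$ is convex and continuous, then $f(x)=\min_a\{\varphi(a)+\frac\ell2\|x-a\|^2\}$ is convex and $\ell$-smooth. Moreover, $\nabla f(x)=p$ if and only if $p\in\partial\varphi(x-p/\ell)$.

(c) If $T$ is nonexpansive, $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$, then $Tw=w$.

**Lemma 2.2** (see [5]). Let $T$ be nonexpansive with a fixed point, let $\lambda\in(0,2)$, and let $0\le\alpha_n\le\alpha<1$. If the sequence (1.2) satisfies $\sum\alpha_n\|y_n-y_{n-1}\|^2<\infty$, then it converges weakly to a fixed point of $T$.

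We say that (1.3) *converges* if, for some minimizer $x^*$,
$$y_n\rightharpoonup x^*+\gamma\nabla f(x^*),\qquad z_n\rightharpoonup x^*,\qquad F(z_n)\to\min F.$$

Put $\ell=\gamma L$ and $\kappa=1+1/\ell$. Given a minimizer $x^*$, replace $f$ and $g$ by
$$\gamma[f(x^*+\cdot)-f(x^*)-\langle\nabla f(x^*),\cdot\rangle],\qquad \gamma[g(x^*+\cdot)-g(x^*)+\langle\nabla f(x^*),\cdot\rangle].$$
Subtract $x^*$ from $x_n,z_n$ and $y^*$ from $y_n,w_n$. This preserves (1.3) and gives a *normalized* problem: $\gamma=1$, $f$ is $\ell$-smooth, $f,g\ge0$, and $f(0)=g(0)=0$.

For a normalized problem, write $D$ for the backward difference, $Dy_n=y_n-y_{n-1}$, and set
$$v_n=y_{n+1}-y_n,\qquad G_n=x_n-z_n,\qquad p_n=\nabla f(x_n),$$
$$q_n=G_n-p_n\in\partial g(z_n),\qquad a_n=x_n-p_n/\ell,\qquad b_n=Dp_n.$$
Since $w_n=x_n+p_n$, we have

$$v_n=\alpha_nv_{n-1}-\lambda G_n,\qquad z_n=y_{n+1}-(1-\lambda)G_n-p_n,\qquad a_n=y_{n+1}+\lambda G_n-\kappa p_n.\tag{2.1}$$

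With $\varphi_n=f(x_n)-\|p_n\|^2/(2\ell)$ and $g_n=g(z_n)$, Lemma 2.1(a) and convexity give

$$P_{i,n}:=\varphi_i-\varphi_n-\langle p_n,a_i-a_n\rangle\ge0,\qquad Q_{i,n}:=g_i-g_n-\langle q_n,z_i-z_n\rangle\ge0.\tag{2.2}$$

Let $Y_n^2=\|y_{n-1}\|^2+\|y_n\|^2$. Both proximal maps are nonexpansive and vanish at $0$. Hence $y_{n+1},x_n,z_n,p_n,q_n$ are $O(Y_n)$, and $\varphi_n,g_n$ are $O(Y_n^2)$, with constants depending only on $\ell$ and $\lambda$. Finally, define

$$\Psi_n=f(x_n)-\langle p_n,G_n\rangle+\tfrac\ell2\|G_n\|^2+g(z_n),\qquad \Delta_n=P_{n-1,n}+Q_{n-1,n},$$

$$R_n=\tfrac\lambda2\|G_n\|^2+(1-\lambda)\langle G_n,DG_n\rangle+\tfrac1{2\ell}\|b_n\|^2+\langle b_n,G_n+G_{n-1}\rangle-\tfrac\ell2D\|G_n\|^2.$$

**Lemma 2.3.** For a normalized problem the following statements hold.

(a) We have $0\le F(z_n)\le\Psi_n\le\langle G_n,z_n+p_n\rangle+\ell\|G_n\|^2$.

(b) For $n\ge2$,
$$\tfrac1{2\lambda}\left(\alpha_n^2\|v_{n-1}\|^2-\|v_n\|^2\right)=\langle G_n,v_n\rangle+\tfrac\lambda2\|G_n\|^2=D\Psi_n+\Delta_n+R_n.$$

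(c) If (1.4) holds and $u_n=y_n+t_nv_n$, then for $n\ge2$,
$$\tfrac1{2\lambda}\left(\|u_{n-1}\|^2-\|u_n\|^2\right)\ge t_n\left[\Psi_n+\left(1-\tfrac\lambda2-\ell\right)\|G_n\|^2\right]+t_n(t_n-1)(D\Psi_n+\Delta_n+R_n).$$

(d) If $v_n\to0$ and $y_n\rightharpoonup0$, then $z_n\rightharpoonup0$ and $F(z_n)\to0$.

*Proof.* (a) Lemma 2.1(a) gives $F(z_n)\le\Psi_n$ and
$$\langle G_n,z_n+p_n\rangle=\langle p_n,x_n\rangle+\langle q_n,z_n\rangle\ge f(x_n)+\tfrac1{2\ell}\|p_n\|^2+g(z_n).\tag{2.3}$$
Now use $\frac1{2\ell}\|p_n\|^2+\langle p_n,G_n\rangle\ge-\frac\ell2\|G_n\|^2$.

(b) The first equality follows from $v_n+\lambda G_n=\alpha_nv_{n-1}$. For the second, insert $v_n=Dz_n+b_n+(1-\lambda)DG_n$ and use
$$\langle q_n,Dz_n\rangle=Dg_n+Q_{n-1,n},$$
$$\langle p_n,Dz_n\rangle=D\left[f(x_n)-\langle p_n,G_n\rangle\right]+P_{n-1,n}+\tfrac1{2\ell}\|b_n\|^2+\langle b_n,G_{n-1}\rangle.$$

(c) We have $u_n-u_{n-1}=-\lambda t_nG_n$ and $u_n=y_{n+1}+(t_n-1)v_n$. The left side therefore equals
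$$t_n\left[\langle G_n,y_{n+1}\rangle+\tfrac\lambda2\|G_n\|^2\right]+t_n(t_n-1)\left[\langle G_n,v_n\rangle+\tfrac\lambda2\|G_n\|^2\right].$$
Apply (a), (b) and (2.1).

(d) By (2.1), $G_n\to0$. Then (2.3) gives $p_n\to0$, and the claims follow from (2.1) and (a). ∎

## 3. Main Results

From now on $0<\lambda<4/3$ and $\bar\lambda=\min\{\lambda,4-3\lambda\}$. For small steps there is a short argument, and it gives the bound of FISTA [8] with step $\lambda\gamma$.

**Theorem 3.1.** Suppose that $\gamma L\le\bar\lambda/4$. Then the following hold for every problem (1.1).

(i) If $\sup_n\alpha_n<1$, then (1.3) converges.

(ii) If (1.4) holds with $t_1=1$, then for every fixed point $y^*$ of $T$,
$$F(z_n)-\min F\le\frac{\|y_1-y^*\|^2}{2\lambda\gamma t_n^2}.$$

*Proof.* Normalize the problem. The first two terms of $R_n$ sum to at least $\frac{\bar\lambda}2\|G_n\|^2+\frac{|1-\lambda|}2D\|G_n\|^2$. The next two sum to at least $-2\ell\|G_n\|^2+\ell D\|G_n\|^2$. Thus
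$$R_n\ge\mu D\|G_n\|^2,\qquad \mu:=\tfrac12(\ell+|1-\lambda|)\le1-\tfrac\lambda2-\ell.$$
Put $\Psi_n'=\Psi_n+\mu\|G_n\|^2$. By Lemma 2.3(b),
$$\tfrac1{2\lambda}\|v_n\|^2+\Psi_n'\le\tfrac{\alpha_n^2}{2\lambda}\|v_{n-1}\|^2+\Psi_{n-1}'.\tag{3.1}$$

In case (i), this gives $\sum\|v_n\|^2<\infty$. Apply Lemma 2.2, and then Lemma 2.3(d) with the normalization at the limit.

In case (ii), Lemma 2.3(c) shows that $\|u_n\|^2/(2\lambda)+t_n^2\Psi_n'$ is nonincreasing. Since $u_1=y_2=y_1-\lambda G_1$, Lemma 2.3(a) bounds its first value by $\|y_1\|^2/(2\lambda)$. ∎

The exact range of step sizes is determined by the periodic solutions of (2.1) with $\alpha_n\equiv1$. For $\zeta=e^{\mathrm i\omega}\ne1$, identify $D$ with its symbol and put
$$D=1-\zeta^{-1},\qquad \rho=|D|^2=2-2\cos\omega,\qquad N=\lambda\zeta/\rho-(1-\lambda).$$
For $G,p\in\mathbb C$, the sequences $G_n=G\zeta^n$, $p_n=p\zeta^n$ and $y_{n+1}=-\lambda G\zeta^n/D^2$ solve (2.1) in $\mathbb C=\mathbb R^2$ with $\alpha_n\equiv1$. For this solution, $\langle p_n,a_n-a_{n-j}\rangle$ and $\langle q_n,z_n-z_{n-j}\rangle$ do not depend on $n$. They equal, respectively,
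$$I_j^f=\operatorname{Re}\left[(1-\zeta^{-j})\,\bar p\,((N+1)G-\kappa p)\right],\qquad I_j^g=\operatorname{Re}\left[(1-\zeta^{-j})(\bar G-\bar p)(NG-p)\right].$$

**Definition 3.2.** A *strict cycle* of period $M\ge2$ is a finite family of triples $(\zeta,G,p)$, with $\zeta^M=1$ and $\zeta\ne1$, such that the sums of $I_j^f$ and of $I_j^g$ over the family are positive for $j=1,\dots,M-1$. We set
$$\ell^*(\lambda)=\inf\{\ell>0:\text{a strict cycle exists}\}.$$

For fixed $M$, the existence of a strict cycle is a semidefinite feasibility problem. Since $I_j^f$ is continuous and nondecreasing in $\ell$, a strict cycle exists exactly when $\ell>\ell^*(\lambda)$. Section 4 shows that $0<\ell^*(\lambda)<\infty$.

**Theorem 3.3.** Let $0<\lambda<4/3$ and $\gamma,L>0$ with $\gamma L\ne\ell^*(\lambda)$. There is $\bar\alpha<1$, depending only on $\gamma L$ and $\lambda$, such that the following hold.

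(i) If $\gamma L<\ell^*(\lambda)$ and $\{\alpha_n\}$ is a Nesterov sequence, then (1.3) converges for every problem (1.1) and every starting point. For every fixed point $y^*$ of $T$,
$$F(z_n)-\min F\le\frac{C\|y_1-y^*\|^2}{\gamma n^2},\qquad \sum_{n\ge1}n^2\|x_n-z_n\|^2\le C\|y_1-y^*\|^2,$$
where $C$ depends only on $\gamma L$, $\lambda$ and $\{t_n\}$.

(ii) If $\gamma L<\ell^*(\lambda)$ and $\alpha_n\equiv\alpha\in(\bar\alpha,1)$, then (1.3) converges for every problem (1.1) and every starting point.

(iii) If $\gamma L>\ell^*(\lambda)$, then for every sequence $\{\alpha_n\}\subset[0,1]$ with $\liminf\alpha_n>\bar\alpha$ there are a finite-dimensional problem (1.1) and a starting point $y_0=y_1$ such that neither $\{y_n\}$ nor $\{z_n\}$ converges, and $\limsup F(z_n)>\min F$.

The rest of this section proves Theorem 3.3.

### 3.1. Cycles and multipliers

For a summable nonnegative sequence $c=(c_j)_{j\in\mathbb Z\setminus\{0\}}$, put $\Pi=\sum_jc_j(1-\zeta^{-j})$. For a pair $(c^f,c^g)$ and $b=Dp$, expansion gives
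$$S:=\sum_j\left(c_j^fI_j^f+c_j^gI_j^g\right)=-A|G|^2-B|b|^2+\operatorname{Re}(X\bar bG),$$
where
$$A=-\operatorname{Re}(N\Pi_g),\qquad B=\frac{\operatorname{Re}(\kappa\Pi_f-\Pi_g)}{\rho},\qquad \bar DX=(N+1)(\Pi_f-\Pi_g)+2\mathrm i\operatorname{Im}\Pi_g.\tag{3.2}$$
The form $S$ is nonpositive if and only if $A,B\ge0$ and $|X|^2\le4AB$.

We call the pair *admissible* if both sequences satisfy $\sum jc_j=1$ and $\sum j^2c_j<\infty$, and $S\le0$ for all $\zeta\ne1$.

The two moment conditions give $\Pi=D+\rho h$, where $h=\sum_kh_k\zeta^{-k}$ and
$$h_k=\sum_{j>k}(j-k)c_j\quad(k\ge1),\qquad h_k=\sum_{j<k}(k-j)c_j\quad(k\le0).\tag{3.3}$$
In particular, $h(1)=\sum h_k=\frac12\sum j(j-1)c_j$ and $\sum|k|\,|Dh_k|<\infty$. With $r=(h_f-h_g)/\bar D$, formulas (3.2) become
$$\begin{aligned}
A&=\tfrac\lambda2+\tfrac{1-\lambda}2\rho-\operatorname{Re}\left[(\lambda\zeta-(1-\lambda)\rho)h_g\right],\\
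B&=\tfrac1{2\ell}+\operatorname{Re}(\kappa h_f-h_g),\\
X&=(\lambda\zeta-(1-\lambda)\rho)r-1-\zeta^{-1}+D(h_f-\bar h_g).
\end{aligned}\tag{3.4}$$

The *basic pair* has $c_1^f=c_1^g=1$ and all other entries zero. For it,
$$A=\tfrac12(\lambda+(1-\lambda)\rho)\ge\tfrac12\bar\lambda,\qquad B=\tfrac1{2\ell},\qquad |X|^2=4-\rho.\tag{3.5}$$

**Lemma 3.4.** For an admissible pair, $r$ is bounded, $h_f(1)=h_g(1)\le1/2$, and $c_1^f>0$.

*Proof.* By (3.4), $A$ and $B$ are bounded, and hence so is $X$. The coefficient of $r$ in $X$ equals $\lambda$ at $\zeta=1$, so $r$ is bounded. It follows that $h_f(1)=h_g(1)$, and $A(1)\ge0$ gives $h_g(1)\le1/2$.

Thus both sequences satisfy
$$c_1-\sum_{j\ne1}j(j-2)c_j=1-2h(1)\ge0.\tag{3.6}$$
If $c_1=0$, this forces $c_2=1/2$ and all other entries to vanish.

Suppose that $c_1^f=0$. Then $\Pi_f(-1)=0$, and $B(-1)\ge0$ gives $c_1^g=0$. Hence the two sequences coincide, $r=0$, $A(1)=0$ and $X(1)=-2$. By continuity, this contradicts $|X|^2\le4AB$. ∎

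**Lemma 3.5.** An admissible pair exists if and only if $\ell\le\ell^*(\lambda)$.

*Proof.* Summing $S$ over a strict cycle gives a positive number when $c_1^f>0$. So an admissible pair excludes a strict cycle.

Conversely, suppose that no strict cycle exists, and fix $M$. Summing $(I_j^f,I_j^g)_{j=1}^{M-1}$ over finite families produces a convex cone that misses the open positive orthant. By separation, there is a nonzero nonnegative pair $(c^f,c^g)$ with $S\le0$ at every $M$-th root of unity other than $1$. Index it by $-M/2<j\le M/2$.

We bound its moments $m_1=\sum jc_j$ and $m_2=\sum j^2c_j$ as $M\to\infty$. At $\omega=2\pi/M$,
$$\tfrac2{\pi^2}\omega^2m_2\le\operatorname{Re}\Pi\le\tfrac12\omega^2m_2,\qquad |\operatorname{Im}\Pi-\omega m_1|\le\omega^2m_2.\tag{3.7}$$

If $c^g=0$, then $A=0$, so $X=0$. Since $N+1=\lambda(2-\zeta^{-1})/\rho\ne0$, we get $\Pi_f=0$ and $c^f=0$, which is impossible. We may therefore scale the pair so that $m_2^g=1$.

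Since $\operatorname{Re}N\sim\lambda/\omega^2$ and $\operatorname{Im}N\sim\lambda/\omega$, the inequality $A\ge0$ gives $m_1^g\ge2/\pi^2-o(1)$. Also $m_1^g\le1$, $A=O(1)$ and $B=O(m_2^f)$. From $|X|^2\le4AB$ and (3.2),
$$|\Pi_f-\Pi_g|=O\Big(\omega^3\big(1+(m_2^f)^{1/2}\big)\Big).$$
Taking real parts and using (3.7) gives $m_2^f=O(1)$. Taking imaginary parts then gives $m_1^f-m_1^g\to0$.

Pass to a subsequence along which all entries converge. The second moments are bounded, so the first moments converge and $\Pi_f,\Pi_g$ converge uniformly. The limit sequences have finite second moments and a common positive first moment. Every $\zeta\ne1$ is a limit of $M$-th roots of unity, so $S\le0$ for the limit pair. Dividing by the first moment makes it admissible. ∎

**Lemma 3.6.** If $\ell<\ell^*(\lambda)$, there are $\eta>0$ and a finitely supported admissible pair such that $c_1^f,c_1^g>0$, the function $r$ is a trigonometric polynomial, and
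$$S\le-2\eta\left(|G|^2+|b|^2\right)\quad\text{for all }\zeta.\tag{3.8}$$

*Proof.* Take an admissible pair for some $\ell'\in(\ell,\ell^*(\lambda))$. Replacing $\ell'$ by $\ell$ increases $B$ by at least $(1/\ell-1/\ell')c_1^f/2>0$. Add a small multiple of the basic pair and rescale. By (3.5), the resulting pair satisfies (3.8) for some $\eta>0$ and has $c_1^f,c_1^g>0$. It remains to make the supports finite.

Let $\phi\ge0$ be a smooth positive definite function supported in $[-1,1]$ with $\phi(0)=1$, and put $W_k=\phi(k/J)$. Multiply the $k$-th Fourier coefficients of $h_g$ and $r$ by $W_k$, obtaining $h_g'$ and $r'$. Set $h_f'=h_g'+\bar Dr'$.

This multiplication is convolution with a probability measure that concentrates at $\zeta=1$ as $J\to\infty$. By (3.4), $S$ is affine in the bounded functions $h_g,r$ and their conjugates, with continuous coefficients. Hence the new form satisfies (3.8) up to an error $o(1)(|G|^2+|b|^2)$, uniformly in $\zeta$.

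For each of $f$ and $g$, write $D+\rho h'=\sum c_j'(1-\zeta^{-j})$. The real numbers $c_j'$ vanish for $|j|>J+3$, but some may be negative. Let $d_j$ be the larger of the two values of $|c_j'-W_jc_j|$. Then $d_1\to0$. For $j\ne1$, the product rule for differences and $\bar Dr=h_f-h_g$ give
$$d_j\le C\sum_{|k-j|\le3}\left(\frac{|Dh_{f,k}|+|Dh_{g,k}|}{J}+\frac{h_{f,k}+h_{g,k}}{J^2}+\frac{|r_k|}{J^3}\right).$$
We have $\sum|k||Dh_k|<\infty$ and $\sum h_k<\infty$, and $r_k\to0$ because $r$ is bounded. Therefore $\sum j^2d_j\to0$.

Add $d$ to both sequences $c'$. This makes them nonnegative and leaves $r'$ unchanged. It changes their common first moment and their functions $h$ by $o(1)$, uniformly. For large $J$, rescaling gives the required pair, with a smaller $\eta$. ∎

### 3.2. Acceleration below the threshold

In this subsection $\ell<\ell^*(\lambda)$ and the problem is normalized. In the next two lemmas the iteration may start at time $m$ from an arbitrary pair $(y_{m-1},y_m)$. Put $\xi_n=(G_n,b_n)$.

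**Lemma 3.7.** There are $\varepsilon_*,\eta,C>0$, depending only on $\ell$ and $\lambda$, with the following property. Suppose that positive sequences $\theta_n,\varepsilon_n$ satisfy, for $n\ge m$,
$$\varepsilon_n\le\varepsilon_*,\qquad \tfrac12\le\frac{\varepsilon_{n+1}}{\varepsilon_n}\le1,\qquad \left|\frac{\theta_{n+1}}{\theta_n}-1\right|\le\varepsilon_n,\qquad 1-\alpha_n\le\varepsilon_n,$$
and that $\sum\theta_nY_n^2<\infty$. Then
$$\sum_{n>m}\theta_n(\Delta_n+R_n)\ge\eta\sum_{n>m}\theta_n\|\xi_n\|^2-C\sum_{n>m}\theta_n\varepsilon_n^2\|v_n\|^2-C\theta_mY_m^2.$$

*Proof.* Take the pair from Lemma 3.6. All series below converge absolutely. A hat denotes multiplication by $\sqrt{\theta_n}$ for $n>m$, followed by extension by zero to $\mathbb Z$. Norms and inner products of sequences are those of square-summable sequences, and $\zeta$ acts as the forward shift. Put
$$\mathcal E=\theta_mY_m^2+\|\hat\xi\|\left(\varepsilon_*\|\hat\xi\|+\|(\varepsilon_n\hat v_n)_n\|\right).$$

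Terms whose indices lie within a bounded distance of $m$ contribute $O(\theta_mY_m^2)$. If $n,i,l$ lie within a bounded distance of each other, then $\theta_n=(1+O(\varepsilon_l))\sqrt{\theta_i\theta_l}$. Consequently, in sums of products of $G,b,v$ having at least one factor $G$ or $b$, the weight can be distributed between the factors at a cost $O(\mathcal E)$.

For $j\ge1$, definition (2.2) gives
$$P_{n-j,n}=\sum_{l=n-j+1}^{n}\left[P_{l-1,l}+\langle p_n-p_l,Da_l\rangle\right],$$
$$P_{n+j,n}=\sum_{l=n+1}^{n+j}\left[-P_{l-1,l}+\langle p_l-p_n,Da_l\rangle\right].$$
Expand the differences of $p$ as sums of the $b_i$. Multiply the inequality $\sum_jc_j^fP_{n-j,n}\ge c_1^fP_{n-1,n}$ by $\theta_n$, and sum over all $n$ for which its terms are defined. With $\Sigma=\sum_{n>m}\theta_nP_{n-1,n}\ge0$, the relations $\sum jc_j^f=1$, (3.3) and (2.1) yield
$$(1+O(\varepsilon_*))\Sigma+\langle\hat b,h_f(\hat v+\lambda D\hat G-\kappa\hat b)\rangle\ge c_1^f\Sigma-O(\mathcal E).$$
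For small $\varepsilon_*$, the term $c_1^f\Sigma$ absorbs $O(\varepsilon_*)\Sigma$. The same argument applies to $Q$, with $Dq_n=DG_n-b_n$. Therefore
$$\begin{aligned}\sum_{n>m}\theta_n\Delta_n\ge{}&-\langle\hat b,h_f(\hat v+\lambda D\hat G-\kappa\hat b)\rangle\\&-\langle D\hat G-\hat b,h_g(\hat v-(1-\lambda)D\hat G-\hat b)\rangle-O(\mathcal E).\end{aligned}\tag{3.9}$$

The terms containing $\hat v$ sum to $-\langle\hat b,r\bar D\hat v\rangle-\langle\hat G,h_g\bar D\hat v\rangle$. By (2.1), for $n>m$,
$$(\bar D\hat v)_n=\hat v_n-\hat v_{n+1}=\lambda\hat G_{n+1}+O(\varepsilon_n\|\hat v_n\|).$$
We may thus replace $\bar D\hat v$ by $\lambda\zeta\hat G$ at a cost $O(\mathcal E)$.

Up to the same error, $\sum\theta_nR_n$ is the quadratic form in $\hat\xi$ with symbol
$$\tfrac12(\lambda+(1-\lambda)\rho)|G|^2+\tfrac1{2\ell}|b|^2+\operatorname{Re}\left[(1+\zeta^{-1})\bar bG\right].$$
Add this to (3.9). In the resulting symbol, the coefficients of $|G|^2$ and $|b|^2$ are $A$ and $B$ from (3.4). The coefficient of $\bar bG$ under the real part is
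$$1+\zeta^{-1}-\lambda\zeta r-\lambda Dh_f-(1-\lambda)Dh_g+D\bar h_g=-X.$$
So the symbol is $-S$. By Parseval's identity and (3.8),
$$\sum_{n>m}\theta_n(\Delta_n+R_n)\ge2\eta\|\hat\xi\|^2-O(\mathcal E).$$
Young's inequality and a further reduction of $\varepsilon_*$ finish the proof. ∎

Lemma 3.7 assumes a bound on the growth of the iterates. The next lemma supplies it.

**Lemma 3.8.** There are $\delta_0,C>0$, depending only on $\ell$ and $\lambda$, with the following property. If $\varepsilon>0$, $\delta\le\delta_0$ and $\delta/2\le\varepsilon+1-\alpha_n\le\delta$ for all $n\ge m$, then
$$\delta\sum_{n\ge m}e^{-\varepsilon(n-m)}\|v_n\|^2\le CY_m^2,\qquad \sum_{n\ge m}e^{-\varepsilon(n-m)}Y_n^2\le C_1Y_m^2,\tag{3.10}$$
where $C_1$ depends only on $\ell,\lambda,\varepsilon,\delta$.

*Proof.* First assume that the second series converges. Sum Lemma 2.3(b) over $n>m$ with weights $\theta_n=e^{-\varepsilon(n-m)}$, and apply Lemma 3.7 with $\varepsilon_n\equiv\delta$. Since $\Psi_n\ge0$ and $1-e^{-\varepsilon}\alpha_{n+1}^2\ge\delta/4$ for small $\delta_0$, we obtain
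$$\left(\frac{\delta}{8\lambda}-C\delta^2\right)\sum_{n>m}\theta_n\|v_n\|^2\le CY_m^2.$$
This gives the first estimate. The second follows from $y_n=y_m+\sum_{i=m}^{n-1}v_i$ and Young's convolution inequality.

To remove the assumption, replace $f$ by $\tau f$ with $\tau\in[0,1]$. Each of these problems is normalized and $\ell$-smooth. Call $\tau$ *good* if the second series converges for every starting time $m'\ge m$ and every starting pair. The value $\tau=0$ is good: the zero function is $\bar\lambda/4$-smooth, so (3.1) shows that $\{v_n\}$ is bounded.

Let $\tau$ be good and fix an integer $J\ge16C_1$. By (3.10), every starting time and pair admit some $k\in\{1,\dots,J\}$ with
$$e^{-\varepsilon k/2}Y_{m'+k}\le\tfrac14Y_{m'}.$$
If $x=\operatorname{prox}_{\tau'f}(w)$, then $x=\operatorname{prox}_{\tau f}(w+(\tau-\tau')\nabla f(x))$. Hence
$$\|\operatorname{prox}_{\tau f}(w)-\operatorname{prox}_{\tau'f}(w)\|\le\ell|\tau-\tau'|\|w\|.$$
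For $J$ steps, the states for $\tau$ and $\tau'$ therefore differ by at most $C_2|\tau-\tau'|Y_{m'}$, where $C_2$ depends only on $J,\ell,\lambda$.

If $C_2|\tau-\tau'|\le1/4$, the iteration for $\tau'$ satisfies $e^{-\varepsilon k/2}Y_{m'+k}\le Y_{m'}/2$. Repeating the argument from time $m'+k$ gives geometric decay of $e^{-\varepsilon n/2}Y_n$, so $\tau'$ is good. Finitely many such steps lead from $\tau=0$ to $\tau=1$. ∎

*Proof of Theorem 3.3(ii).* Let $1-\alpha\le\delta_0/2$. Apply Lemma 3.8 with $\delta=\varepsilon+1-\alpha$ and let $\varepsilon\downarrow0$. This gives $\sum\|v_n\|^2<\infty$, and Lemmas 2.2 and 2.3(d) apply. ∎

*Proof of Theorem 3.3(i).* Constants may now also depend on $\{t_n\}$. Since $\alpha_n\to1$, Lemma 3.8 with $\delta=2\varepsilon$ implies
$$\sum_ne^{-\varepsilon n}Y_n^2\le C_\varepsilon\|y_1\|^2\quad\text{for every }\varepsilon>0.\tag{3.11}$$
Put $E_n=\|u_n\|^2/(2\lambda)+t_n^2\Psi_n$. By Lemma 2.3(c) and (1.4),
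$$E_n-E_{n-1}+t_n(t_n-1)(\Delta_n+R_n)\le\ell t_n\|G_n\|^2.\tag{3.12}$$

Fix $m$ so large that $t_m\ge2$, $4/t_m\le\varepsilon_*/2$ and $\eta(t_m-1)\ge2\ell$. For small $\varepsilon>0$, let $\chi_n=e^{-\varepsilon n}$. By (3.11), Lemma 3.7 applies with $\theta_n=t_n(t_n-1)\chi_n$ and $\varepsilon_n=\varepsilon+4/t_n$. Multiplying (3.12) by $\chi_n$ and summing gives
$$\varepsilon\sum\chi_nE_n+\sum\chi_nt_n^2\|\xi_n\|^2\le C\|y_1\|^2+C\sum\chi_n(1+\varepsilon^2t_n^2)\|v_n\|^2.\tag{3.13}$$
Here and below the sums run over $n>m$, and $C$ is independent of $\varepsilon$.

Next we use the identity
$$\|u_n\|^2=t_n\|y_{n+1}\|^2-(t_n-1)\|y_n\|^2+t_n(t_n-1)\|v_n\|^2.$$
Since $\chi_{n-1}t_{n-1}\ge\chi_n(t_n-1)$, it gives
$$\sum\chi_n\|u_n\|^2\ge\tfrac12\sum\chi_nt_n^2\|v_n\|^2-C\|y_1\|^2.$$
Thus the term with $\varepsilon^2$ in (3.13) can be absorbed. With $V(\varepsilon)=\sum\chi_n\|v_n\|^2$, there is $\varepsilon_1>0$ such that
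$$\varepsilon\sum\chi_nt_n^2\|v_n\|^2+\sum\chi_nt_n^2\|\xi_n\|^2\le C\left(\|y_1\|^2+V(\varepsilon)\right),\qquad0<\varepsilon\le\varepsilon_1.\tag{3.14}$$

As $\inf t_n/n>0$, this implies $\varepsilon V''(\varepsilon)\le C(\|y_1\|^2+V(\varepsilon))$. Taylor's formula and (3.11) give
$$V(\varepsilon)=V(\varepsilon_1)+(\varepsilon-\varepsilon_1)V'(\varepsilon_1)+\int_\varepsilon^{\varepsilon_1}(s-\varepsilon)V''(s)\,ds\le C\|y_1\|^2+C\int_\varepsilon^{\varepsilon_1}V(s)\,ds.$$
By Gronwall's inequality, $V\le C\|y_1\|^2$ on $(0,\varepsilon_1]$. Letting $\varepsilon\downarrow0$ in (3.14), we obtain
$$\sum t_n^2\|\xi_n\|^2\le C\|y_1\|^2.$$

Now (3.12) gives $E_n\le E_{n-1}+Ct_n^2(\|\xi_n\|^2+\|\xi_{n-1}\|^2)$. Hence $E_n$ converges and $E_n\le C\|y_1\|^2$. Since $F(z_n)\le E_n/t_n^2$, both estimates in (i) follow.

It remains to prove weak convergence, for which we return to the original coordinates. The sequence $\{u_n\}$ is bounded and
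$$y_{n+1}=(1-1/t_n)y_n+u_n/t_n.\tag{3.15}$$
So $\{y_n\}$ is bounded, $v_n\to0$, and $w_n-Tw_n=2G_n\to0$. By Lemma 2.1(c), all weak cluster points of $\{y_n\}$ are fixed points of $T$.

Let $y',y''$ be two cluster points. The number $\Psi_n$ does not depend on the minimizer used for normalization, because the added linear terms cancel. Subtracting the two convergent energies shows that $\langle u_n,y'-y''\rangle$ converges. By (3.15) and $\sum1/t_n=\infty$, so does $\langle y_n,y'-y''\rangle$. Thus $y'=y''$, and Lemma 2.3(d) completes the proof. ∎

### 3.3. Failure above the threshold

*Proof of Theorem 3.3(iii).* By scaling, we may take $\gamma=1$. The direct sum of the members of a strict cycle is an $M$-periodic solution of (2.1), with $\alpha_n\equiv1$, in a Euclidean space $H_0$. Mark its terms by a circle. For some $c>0$,
$$\langle p_n^\circ,a_n^\circ-a_i^\circ\rangle\ge2c,\qquad\langle q_n^\circ,z_n^\circ-z_i^\circ\rangle\ge2c\qquad(i\not\equiv n\bmod M).\tag{3.16}$$

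Any choice of sequences $G_n,p_n$ determines $y_n,z_n,a_n,q_n$ through (2.1), $q_n=G_n-p_n$ and $y_0=y_1=0$. We choose them in $H_0\times\mathbb R$, together with numbers $\varphi_n,g_n$, so that (2.2) holds. We then construct $f$ and $g$.

Let $\delta>0$ be small in terms of $\ell$, $\lambda$ and the cycle, and put $\bar\alpha=1-\delta$. Let $m\ge3$ be large, so that in particular $1-\alpha_n\le\delta$ for $n\ge m$.

*Step 1: the component in $H_0$.* For $n<m$, put $p_n=0$ and $\varphi_n=g_n=0$. Put $G_n=0$ for $n<m-2$, and choose $G_{m-2},G_{m-1}$ so that $y_{m-1}=y_{m-1}^\circ$ and $y_m=y_m^\circ$. For $n\ge m$, put
$$p_n=p_n^\circ,\qquad G_n=w_n-z_n^\circ-p_n^\circ,\qquad \varphi_n=\langle p_n^\circ,a_n-a_n^\circ\rangle,\qquad g_n=0.$$
Then $z_n=z_n^\circ$ for $n\ge m$, and $e_n=y_n-y_n^\circ$ satisfies
$$e_{n+1}=(1-\lambda)\left[2e_n-e_{n-1}-(1-\alpha_n)(v_{n-1}^\circ+e_n-e_{n-1})\right].$$
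Since $0<\lambda<4/3$, both roots of $\zeta^2-2(1-\lambda)\zeta+1-\lambda$ lie in the open unit disc. Hence $\sup_{n\ge m}\|e_n\|=O(\delta)$, and the same bound holds for $a_n-a_n^\circ$ and $q_n-q_n^\circ$.

For $i,n\ge m$, the gaps in (2.2) are
$$P_{i,n}=\langle p_i^\circ-p_n^\circ,a_i-a_i^\circ\rangle+\langle p_n^\circ,a_n^\circ-a_i^\circ\rangle,\qquad Q_{i,n}=\langle q_n,z_n^\circ-z_i^\circ\rangle.$$
They vanish if $i\equiv n\bmod M$. Otherwise they are at least $c$ for small $\delta$, by (3.16). The gaps with $\min\{i,n\}<m$ are bounded but may be negative. The second component compensates for them.

*Step 2: the component in $\mathbb R$.* For a small $\beta\in(0,1)$, put $p_n=q_n=1+\beta(m-n)$ for $n<m$ and $p_n=q_n=0$ for $n\ge m$. Then $v_n\le-2\lambda$ for $1\le n<m$, and $v_n\le0$ afterwards. Once $1-\alpha_n\le\delta$, we have $|v_n|\ge(1-\delta)|v_{n-1}|+2\lambda$ for $n<m$. Taking $m$ large therefore ensures $v_m\le-\lambda/\delta$.

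By (2.1), the increments $Da_n$ and $Dz_n$ equal $v_n+O(\beta)$ for $2\le n<m$, equal $v_m+O(1)$ for $n=m$, and equal $v_n$ for $n>m$. Here the constants depend only on $\ell$ and $\lambda$. For small $\beta$ and $\delta$, the sequences $a_n,z_n$ are thus strictly decreasing up to $n=m$ and nonincreasing afterwards.

Interpolate the slopes $p_n$ at the points $a_n$ piecewise linearly and integrate. This gives a convex function that vanishes to the left of $a_m$ and is strictly convex on $[a_m,a_1]$. Let $\varphi_n$ be its value at $a_n$. Define $g_n$ in the same way from $(z_n,q_n)$.

The resulting gaps vanish for $i,n\ge m$. For $i\ne n$ with $\min\{i,n\}<m$, they have a common positive lower bound, because replacing an index larger than $m$ by $m$ does not increase a gap.

*Step 3: the functions.* Multiply the vectors of Step 2 by a large number, and its values $\varphi_n,g_n$ by the square of that number. Take the direct sum with Step 1, adding the values. All inequalities (2.2) now hold. Define
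$$\varphi(a)=\sup_n\{\varphi_n+\langle p_n,a-a_n\rangle\},\qquad \tilde g(z)=\sup_n\{g_n+\langle q_n,z-z_n\rangle\}.$$
The slopes are bounded, so these are finite Lipschitz convex functions. By (2.2), $p_n\in\partial\varphi(a_n)$ and $q_n\in\partial\tilde g(z_n)$.

Let $f$ be the envelope of $\varphi$ from Lemma 2.1(b). Let $g$ be the sum of $\tilde g$ and the indicator function of $\mathcal B\times\mathbb R$, where $\mathcal B\subset H_0$ is a closed ball containing the first components of all $z_n$. With $x_n=z_n+G_n$, we have
$$\nabla f(x_n)=p_n,\qquad q_n\in\partial g(z_n),\qquad w_n=x_n+p_n,\qquad 2x_n-w_n=z_n+q_n.$$
So the constructed sequences are the iterates (1.3).

The function $F=f+g$ is nondecreasing in the last coordinate. The affine pieces with $n<m$ have positive slope in that coordinate, and all other pieces have slope zero. Hence, for some $\tau_0$, the first kind of piece plays no role in $f$ or $g$ on $\mathcal B\times(-\infty,\tau_0]$, and there $F$ does not depend on the last coordinate. It follows that $F$ attains its minimum on the compact set $\mathcal B\times\{\tau_0\}$, and that $F(z_n)\ge F(z_n^\circ,\tau_0)$ for $n\ge m$.

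Let $z'$ be the mean of $z_1^\circ,\dots,z_M^\circ$. By Step 1, $g(z_i^\circ,\tau_0)=0$ and $g(z',\tau_0)\le-c/2$. Convexity of $f$ gives
$$\limsup_nF(z_n)\ge\frac1M\sum_{i=1}^MF(z_i^\circ,\tau_0)\ge F(z',\tau_0)+\frac c2\ge\min F+\frac c2.$$
The first component of $z_n$ is eventually periodic and nonconstant, so $\{z_n\}$ does not converge. By continuity of the proximal maps, neither does $\{y_n\}$. ∎

**Remark 3.9.** For $\lambda>4/3$, no step size gives convergence with a Nesterov sequence. Take $H=\mathbb R$, $f=0$, $g$ the indicator function of $\{0\}$, and $y_1=1$. The signs of $y_n$ alternate, and for $n\ge2$,
$$|y_{n+1}|=(\lambda-1)\left((1+\alpha_n)|y_n|+\alpha_n|y_{n-1}|\right).$$
Hence $|y_n|\to\infty$.

## 4. Location of the threshold

**Theorem 4.1.** The threshold has the following properties.

(i) For $0<\lambda<4/3$, we have $\lambda/4\le\ell^*(\lambda)<\lambda$.

(ii) For $0<\lambda\le1$, we have $\ell^*(\lambda)>\lambda/2$.

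(iii) As $\lambda\downarrow0$, we have $\ell^*(\lambda)/\lambda\to1/2$.

*Proof.* We use Lemma 3.5 throughout.

(i) By (3.5), the basic pair is admissible for $\ell=\lambda/4$.

Suppose that an admissible pair exists for $\ell=\lambda$. Choose $\zeta$ with $\rho=\lambda$, so that $N=D$, and take $G=1$ and $p=D$. Then $I_j^g=0$ and $\bar p((N+1)G-\kappa p)=\bar D/D=-\zeta$. Therefore
$$I_j^f=\cos((j-1)\omega)-\cos\omega\ge\tfrac\rho2\,j(2-j),$$
with strict inequality for $j\notin\{0,1,2\}$. By (3.6),
$$0\ge S\ge\tfrac\rho2\sum_jj(2-j)c_j^f\ge0.$$
Equality forces $c^f$ to be supported in $\{1,2\}$, and then $c_1^f=0$. This contradicts Lemma 3.4.

(ii) Let $\ell=\lambda/2$, and put
$$\sigma=\frac4\lambda+\frac14,\qquad s=\sigma-1,\qquad K=\frac1{\sigma-s\zeta},\qquad \Lambda=|K|^{-2}=1+s\sigma\rho.$$
Take $c_1^f=c_2^f=3/8$ and $c_{-1}^f=1/8$. Take $c_{-j}^g=\frac1{2\sigma^3}(s/\sigma)^{j-1}$ for $j\ge1$, and $c_1^g=1+\sum_{j\ge1}jc_{-j}^g$. All other entries are zero. Both first moments equal $1$, and
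$$h_f=\tfrac18(1+3\zeta^{-1}),\qquad h_g=\tfrac12K.$$

Substitution in (3.4) gives
$$A=\frac{\rho(A_0+A_1\rho)}{2\Lambda},\qquad B=\frac2\lambda-\frac{3\kappa\rho}{16}+\frac{s(s+\frac12)\rho}{2\Lambda},$$
where $A_0=\lambda\sigma(\sigma-\frac12)+2(1-\lambda)$ and $A_1=(1-\lambda)s(s+\frac32)$. To compute $X$, use the identities
$$2(2-\zeta^{-1})h_f=1-\tfrac14\bar D+\tfrac\rho4(1+3\zeta^{-1}),\qquad \zeta K=1-\sigma\bar D-\rho\sigma(\sigma K-1).$$
They give $X=DU$, where
$$U=\Gamma K-\tfrac12\bar K-1+\nu\zeta^{-1},\qquad\Gamma=\tfrac12(\lambda\sigma^2+1-\lambda),\qquad\nu=\tfrac38\lambda.$$

It suffices to prove that
$$\Theta(\rho):=2(A_0+A_1\rho)B-\Lambda|U|^2>0\quad\text{on }[0,4].\tag{4.1}$$
Indeed, $4AB-|X|^2=\rho\Theta/\Lambda$, and by compactness (4.1) persists for slightly larger $\ell$.

We have $\Lambda K=\sigma-s\zeta^{-1}$, $|1-\nu\zeta^{-1}|^2=(1-\nu)^2+\nu\rho$, $\cos2\omega=1-2\rho+\rho^2/2$, and
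$$\Lambda|\Gamma K-\tfrac12\bar K|^2=(\Gamma-\tfrac12)^2+2\Gamma s^2\rho(1-\rho/4)/\Lambda.$$
Expanding $|U|^2$ therefore gives
$$\Theta(\rho)=(\text{an affine function of }\rho)-\left[\tfrac38\kappa A_1+\nu s(\sigma+\tfrac12)\right]\rho^2+\frac{\beta_1\rho+\beta_2\rho^2}{\Lambda},$$
with $\beta_1=A_0s(s+\frac12)-2\Gamma s^2$ and $\beta_2=A_1s(s+\frac12)+\frac12\Gamma s^2$. Both are nonnegative; for $\beta_1$, use $(\sigma-\frac12)^2\ge\sigma s$.

Replace the last denominator by its largest value $(2s+1)^2$. This gives a quadratic minorant of $\Theta$ that agrees with $\Theta$ at $\rho=0$ and $\rho=4$. The minorant is concave, because
$$\frac{\beta_2}{(2s+1)^2}\le\frac{A_1}4+\frac\Gamma8,\qquad \frac38\kappa\ge\frac14,\qquad \nu s(\sigma+\tfrac12)\ge\frac{3\lambda\sigma^2}{16}\ge\frac\Gamma8.$$
So only the two endpoints need to be checked.

At $\rho=0$ we have $U=8/\lambda-3\lambda/32$ and $A_0=16/\lambda+2-33\lambda/16$. Hence
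$$\Theta(0)=\frac8\lambda-\frac{27}4-\frac{9\lambda^2}{1024}>0.$$
At $\rho=4$ we have $K=2\lambda/(16-\lambda)\le2/15$, and
$$|U|=\tfrac{3\lambda}{16}(1+2K)<\tfrac14,\qquad A\ge\tfrac12,\qquad B=\tfrac1{2\lambda}-\tfrac14-\tfrac K2\ge\tfrac{11}{60}.$$
Hence $\Theta(4)=\Lambda(AB-|U|^2)>0$. This proves (4.1).

(iii) Take an admissible pair for $\ell=\ell^*(\lambda)$. By Lemma 3.4, both second moments are at most $2$. Let $\lambda\downarrow0$ and $\omega=\lambda^{3/4}$. Then $\Pi_f$ and $\Pi_g$ both equal $\mathrm i\omega+O(\omega^2)$. By (3.2), $\bar DX=2\mathrm i\omega+O(\lambda)$, so $|X|\to2$. Also $\operatorname{Re}\Pi_f\le\rho$, so $B\le\kappa$.

For $|j|\omega\le\pi/2$ we have $1-\cos j\omega\ge|j|\rho/2$. The remaining indices contribute at most $4\omega/\pi$ to $\sum|j|c_j^g$. Thus $\operatorname{Re}\Pi_g\ge(1-o(1))\rho/2$. Since $\operatorname{Re}N\sim\lambda/\rho$ and $\operatorname{Im}N\sim\lambda/\omega$, we obtain $A\le(\frac12+o(1))\lambda$.

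The inequality $|X|^2\le4AB$ now gives
$$4-o(1)\le(2+o(1))\lambda\left(1+\frac1{\ell^*(\lambda)}\right).$$
Together with (ii), this proves (iii). ∎

## 5. Applications to fast splitting and image recovery

**Corollary 5.1.** Let $0<\lambda\le1$ and let $\{\alpha_n\}$ be a Nesterov sequence. If $\gamma L\le\lambda/2$, then (1.3) converges and $F(z_n)-\min F=O(1/n^2)$ for every problem (1.1). If $\gamma L\ge\lambda$, there are a finite-dimensional problem (1.1) and a starting point for which $F(z_n)\not\to\min F$.

*Proof.* Combine Theorems 3.3 and 4.1. ∎

Conjecture 4 of [13] concerns the Nesterov sequence $\alpha_n=(n-1)/(n+2)$. It is therefore false whenever $\lambda\le\gamma L\le1$, while the order it predicts is correct for $\gamma L\le\lambda/2$.

The method of [12] corresponds to $t_n=\max\{1,n/2\}$ and $\lambda=(1-\gamma L)/(1+\gamma L)$. It keeps the order $O(1/n^2)$ for all smooth convex $f$ if $\gamma L\le(\sqrt{17}-3)/4$. It can fail for $\sqrt2-1\le\gamma L<1$. This range includes the step size that optimizes the bound of [12] for quadratic $f$.

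The image recovery model in [1] uses a least squares data term. Consider more generally
$$\min_{x\in\mathbb R^d}\ \sum_i\psi\big((\mathcal Kx-o)_i\big)+\mu\|x\|_1,\tag{5.1}$$
where $\mathcal K\ne0$ is the blurring matrix, $o$ is the observed image and $\mu>0$. Let $\psi\ge0$ be convex with a $1$-Lipschitz derivative. The Huber loss, used when the data contain outliers, is an example.

**Corollary 5.2.** Let $0<\lambda\le1$ and $0<\gamma\le\lambda/(2\|\mathcal K\|^2)$. For every Nesterov sequence, the points $z_n$ of (1.3) converge to a solution of (5.1), and the objective error is $O(1/n^2)$.

*Proof.* The data term is convex and $\|\mathcal K\|^2$-smooth, and the objective is coercive. Apply Corollary 5.1. ∎

Theorem 3.3(iii) is a statement about the whole class (1.1). It does not assert failure on the particular least squares problems tested in [1].

## 6. Conclusions

For convex minimization with one smooth term and $0<\lambda<4/3$, the inertial Douglas–Rachford method has a sharp step size threshold. Below it, Nesterov's parameters give the $O(1/n^2)$ order of accelerated forward-backward splitting and weak convergence, with no safeguard. Above it, any inertia that stays sufficiently close to $1$ can destroy convergence, so the safeguard of [1] cannot simply be removed. For $\lambda\le1$, the critical value of $\gamma L$ lies strictly between $\lambda/2$ and $\lambda$. We have not obtained a closed formula for it, and the cases $\gamma L=\ell^*(\lambda)$ and $\lambda=4/3$ are not treated here.
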